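\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\calN}{\mathcal N}
\newcommand{\calL}{\mathcal L}
\newcommand{\calD}{\mathcal D}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbf E}

\title{Pretty good shadow tomography needs many block sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grewal, Pelecanos, Spilecki, Tang, and Wright estimate $m$ observables from $O(\log^2(m)/\eps^2)$ copies by applying the pretty good measurement (PGM) of a prior to blocks of copies. They choose the block size at random and ask whether this is needed. We show that the size has to vary. With one fixed size, their median-of-PGMs algorithm needs $\Omega(\sqrt m)$ copies, even for commuting observables. With any fixed list of at most $c\log m$ sizes, for a small constant $c$, it needs $m^{\Omega(1)}$ copies, even when the PGM is built from a hardest prior.

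We then allow adaptive choices and arbitrary classical post-processing. For algorithms whose only measurement is the PGM of the given prior, applied at no more than $T$ distinct block sizes, the copy complexity at constant accuracy is $m^{\Theta(1/T)}$ up to polylogarithmic factors. The lower bounds hold for the standard, integral, and Sylvester PGMs, and the upper bound uses the integral PGM. Our hard priors are built from the zeros of random polynomials.
\end{abstract}

\tableofcontents

\section{Introduction}

An extra copy of a quantum state ought to be worth a lot. When we discriminate well-separated states, each copy cuts the error bound of the pretty good measurement (PGM) by a constant factor~\cite{BK02,HW12}. This paper asks what extra copies are worth when the PGM is used to estimate expectation values.

The question comes from \emph{shadow tomography}~\cite{Aar18}. Here we receive copies of a state $\rho$ and must estimate $\tr(O_i\rho)$ to within $\pm\eps$ for each of $m$ observables of norm at most $1$. Until recently, the best dimension-free bound was $O(\sqrt m/\eps^2)$ copies~\cite{COPW26}. Grewal, Pelecanos, Spilecki, Tang, and Wright~\cite{GPSTW26} and, independently, Jeronimo, Huang, and Liu~\cite{JHL26} lowered this to $O(\log^2(m)/\eps^2)$. Both use the minimax theorem to reduce to the case where $\rho$ comes from a known prior.

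The basic algorithm of~\cite{GPSTW26} applies the prior's PGM to a block of $n$ copies, obtains a guess $\widehat\rho$, and records the values $\tr(O_i\widehat\rho)$. It does this a prescribed number of times and outputs coordinatewise medians. We call this the \emph{median algorithm}. Say that a state $\rho$ is \emph{$\eps$-bad for $O$ at size $n$} if, on input $\rho^{\otimes n}$,
\[
\Pr\big[\,|\tr(O\widehat\rho)-\tr(O\rho)|>\eps\,\big]>1/8 .
\]
Repetition takes care of the states that are not bad, so the task is to show that bad states are rare. The analysis in~\cite{GPSTW26} is organized around the principle that their prior probability is exponentially small in $n\eps^2$.

This principle is proved only after averaging over a random block size, and the algorithm of~\cite{JHL26} with the same complexity also draws its block size at random. It is left open in~\cite[Section~2.6]{GPSTW26} whether the randomization is necessary or an artifact of the proof. An artifact would be the natural guess: the average enters through a telescoping sum, and it is hard to see why $n$ copies should behave differently from $n+1$.

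We show that the block size matters a great deal. The exponential decay is governed by the \emph{number of different block sizes}. Making the blocks longer gains only a polynomial factor.

\subsection{Results}

All priors have finite support, and $c,C>0$ denote absolute constants. Every lower bound below holds for each of the standard, integral, and Sylvester PGMs (Section~\ref{sec:pgms}). We begin with one block size.

\begin{theorem}[One block size]\label{thm:one}
For every $n\ge1$ there is a prior on $n+2$ pure qubit states such that $\ket0$ has probability at least $c/n^2$, and the $n$-copy PGM, on input $\ket0^{\otimes n}$, guesses $\ket1$ with probability at least $0.99$.

Consequently, if $m\ge Cn^2$, there is a product prior on $m$ qubits for which the median algorithm with block size $n$ estimates one of the Pauli observables $Z_1,\dots,Z_m$ with error $2$, with probability at least $0.9$. This holds for any number of repetitions.
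\end{theorem}

So fixing the block size raises the cost from $O(\log^2m)$ to $\Omega(\sqrt m)$. Our next result determines how much is gained from each additional size.

\begin{theorem}[Many block sizes]\label{thm:many}
Let $\calN$ be any set of $T$ positive integers, with largest element $n$, and let $\eps\in(0,1]$. Let $\beta$ be the supremum, over priors and observables, of the prior probability of the states that are $\eps$-bad at every size in $\calN$. Then
\[
\beta\ge e^{-CT}n^{-C}.
\]
This is witnessed by a pure state in dimension $T+1$ on which, at every size in $\calN$, the error is $2$ with probability at least $0.99$. Conversely, for the integral PGM, $\beta\le C_\eps\, e^{-c\eps^2T}n^{-1/3}$, where $C_\eps$ depends only on $\eps$.
\end{theorem}

The main lemma of~\cite{GPSTW26} averages over $T$ sizes and bounds the probability of bad states by $2e^{-T/128}$. Theorem~\ref{thm:many} shows that this is optimal up to the constant in the exponent and a factor $\mathrm{poly}(n)$, wherever the sizes are placed and however they are weighted.

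One might blame these examples on a lopsided prior, and hope that a hardest prior behaves better. By a \emph{hardest} prior we mean one that minimizes the optimal success probability over all priors on the same family of states.

\begin{theorem}[A threshold at $\log m$ sizes]\label{thm:threshold}
Let $m$ be sufficiently large, and let $\calN$ be a set of at most $c\log m$ block sizes, each at most $m^c$. There are $m$ observables and a family of pure states, for which the uniform prior is a hardest prior, with the following property. On \emph{every} state of the family, the median algorithm with the uniform prior and block sizes from $\calN$ has error $2$ on some observable with probability at least $0.9$.
\end{theorem}

At constant accuracy and confidence, \cite{GPSTW26} succeeds with a fixed list of $O(\log m)$ sizes. Shortening that list by a large enough constant factor therefore makes the cost polynomial in $m$.

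Finally, we drop the median. A \emph{$(T,N)$-PGM algorithm} knows the prior and the observables. It repeatedly picks a block size, applies the prior's PGM to that many fresh copies, and sees the guess. Its choices may be randomized and adaptive, and its output may be any function of what it has seen. In every execution it uses at most $N$ copies and at most $T$ distinct sizes.

\begin{theorem}[Block sizes versus copies]\label{thm:tradeoff}
Let $T\ge1$ and $\eps\in(0,1)$.
\begin{enumerate}
\item If $N\ge2$ and $m\ge N^{CT}$, there are a prior and $m$ observables on which every $(T,N)$-PGM algorithm is $\eps$-accurate on all observables with probability at most $0.2$.
\item For every prior and every $m\ge3$ observables, there is a $(T,N)$-PGM algorithm, using the integral PGM and $N=O(m^{2/T}\log^3(m/\eps)/\eps^2)$, that is $\eps$-accurate on all observables with probability at least $0.7$.
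\end{enumerate}
\end{theorem}

At constant accuracy, $\Theta(\log m/\log\log m)$ distinct sizes are thus necessary and sufficient for polylogarithmic cost in this model. The algorithm in part~2 escapes Theorem~\ref{thm:threshold} because it draws its few sizes from a long list.

\paragraph{Scope.}
These lower bounds concern the PGM of the given prior. They do not improve the lower bound for shadow tomography with arbitrary measurements. The restriction to the given prior is needed: if the prior is replaced by the posterior after every block, then one block size and $O(\log^3(m)/\eps^2)$ copies suffice~\cite[Corollary~3.3]{JHL26}. We also leave open the exact exponent for one size, where the worst-case probability of bad states lies between $\Omega(1/n^2)$ and $O(1/n)$ at constant accuracy.

\paragraph{Related work on the limits of the PGM.}
The $O(1/n)$ bound comes from the mean-squared error theorem of Mishra, Lami, and Wilde~\cite{MLW}. The closest negative result is in~\cite[Section~2.6]{GPSTW26}, which reports, without a construction, priors on which the PGM's overall error probability is $1/\mathrm{poly}(n)$. Such errors could be spread thinly over all inputs, and then the median removes them. In our examples they are concentrated on inputs where the PGM is nearly always wrong.

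Two older phenomena are similar in spirit. Coherent states on the von Neumann lattice satisfy a single, delocalized linear relation~\cite{Per71}, and our priors can be viewed as a finite version with controlled coefficients. For orthogonal polynomials, Breuer, Last, and Simon~\cite{BLS10} showed that the Christoffel--Darboux kernel of a regular measure can fail to localize. We use neither result.

\section{Background}

This section describes the construction informally.

\subsection{Fooling the PGM once}

When prior weights are far apart, the PGM behaves like Gram--Schmidt orthogonalization: the heavy states claim their span, and lighter states compete for what remains. The symmetric subspace of $n$ qubits has dimension $n+1$. So $n$ heavy states, which we call a \emph{bridge}, leave one direction $v$ unclaimed. We arrange for $v$ to be close to $\ket0^{\otimes n}$ and to overlap slightly with $\ket1^{\otimes n}$. We then add a \emph{decoy} $\ket1$ and a much lighter \emph{hidden state} $\ket0$. The decoy wins the direction $v$, and the hidden state is reported as the decoy.

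The difficulty is quantitative. The bridge consists of the zeros of the polynomial associated with $v$. For the simplest choice, $v=\ket0^{\otimes n}+\eta\ket1^{\otimes n}$, these zeros crowd onto a circle. The bridge is then exponentially ill-conditioned and has to be exponentially heavy. We instead perturb $\ket0^{\otimes n}$ by a small \emph{random} vector. Its zeros spread over the Bloch sphere, and polynomial weights suffice.

\subsection{Fooling it many times}

One more copy creates a new dimension, which frees the hidden state from both the bridge and the decoy. So we give each block size its own bridge and decoy, in its own copy of the qubit. Larger sizes receive smaller weights, so that their bridges are negligible until their turn comes. A direct implementation loses a factor $\mathrm{poly}(n)$ for each size. To lose only a constant, we taper the coefficients of the random polynomial. The remaining losses are powers of the ratios of consecutive sizes, and these telescope.

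\section{Preliminaries}

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm on vectors.

\subsection{Three PGMs}\label{sec:pgms}

Let $p$ be a prior on $\{\rho_x\}_{x\in\calL}$, and put $S=\sum_xp_x\rho_x^{\otimes n}$. For real $t$, the \emph{$t$-rotated PGM} has effects
\[
M_y^{(t)}=S^{-1/2-it}\,p_y\rho_y^{\otimes n}\,S^{-1/2+it},
\]
with powers taken on the support of $S$. Averaging over a random $t$ gives effects $\calD_S(p_y\rho_y^{\otimes n})$. In an eigenbasis of $S$, the map $\calD_S$ multiplies the entry indexed by eigenvalues $s,s'$ by $\E[(s'/s)^{it}]/\sqrt{ss'}$. Standard Fourier integrals give the three PGMs discussed in~\cite{GPSTW26}; for the integral PGM this representation also appears in~\cite{JHL26}.
\[
\begin{array}{l|c|c|c}
&\text{multiplier}&\text{law of }t&\E t^2\\\hline
\text{standard}&1/\sqrt{ss'}&t=0&0\\
\text{integral}&(\log s-\log s')/(s-s')&\frac\pi2\operatorname{sech}^2(\pi t)\,dt&1/12\\
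\text{Sylvester}&2/(s+s')&\operatorname{sech}(\pi t)\,dt&1/4
\end{array}
\]
We fix any one of the three, so that $\E t^2\le1/4$.

Rescaling $p$ does not change the measurement, so we may specify a prior by unnormalized \emph{weights}. For a product prior on tensor product states, the $t$-rotated PGM is the tensor product of the $t$-rotated PGMs of the factors. In particular, the guess for any one factor is distributed as the outcome of that factor's own PGM.

\subsection{Polynomials and bridges}

A homogeneous polynomial $F$ of degree $n$ corresponds to the symmetric vector $v$ with $\langle v|\psi^{\otimes n}\rangle=F(\psi)$. Distinct monomials give orthogonal vectors, and $x^{n-k}y^k$ gives a vector of squared norm $1/\binom nk$.

For $z\in\C$, let $\ket{\phi_z}=(\ket0+z\ket1)/\sqrt{1+|z|^2}$. By homogenizing, a polynomial $Q(z)=\sum_{k=0}^nq_kz^k$ corresponds to a vector $v_Q$ with
\[
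\langle v_Q|\phi_z^{\otimes n}\rangle=Q(z)(1+|z|^2)^{-n/2},\qquad \langle v_Q|1^{\otimes n}\rangle=q_n .
\]
A \emph{bridge polynomial} is a polynomial $P(z)=1+\sum_{k=1}^na_kz^k$ with $a_n\neq0$ and simple roots. For each root $z$ and for $0\le s\le n$, define
\[
\ell_z=-\frac{(1+|z|^2)^{n/2}}{zP'(z)},\qquad \ell_\infty=\frac1{a_n},\qquad
\Lambda(s)=\sum_{P(z)=0}|\ell_z|\,(1+|z|^2)^{-s/2}.
\]
If $\deg Q\le n$, the finite residues of $Q(z)/(zP(z))$ sum to $q_n/a_n$. Since the vectors $v_Q$ exhaust the symmetric subspace, this says that
\begin{equation}\label{eq:relation}
\ket0^{\otimes n}=\ell_\infty\ket1^{\otimes n}+\sum_{P(z)=0}\ell_z\ket{\phi_z}^{\otimes n}.
\end{equation}

\section{Priors that fool the PGM}

The main result of this section is the following construction. We use one hidden state against the median, and two against general post-processing.

\begin{proposition}\label{prop:main}
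Let $1\le n_1<\dots<n_T=n$, let $\eta\in(0,1/2]$, and let $H\in\{1,2\}$. Let $h_1,\dots,h_H,d_1,\dots,d_T$ be an orthonormal basis of $\C^{H+T}$. There is a prior on pure states, containing these basis states, with the following properties.
\begin{enumerate}
\item Each $h_b$ has probability at least $\eta^{CT}n^{-C}$.
\item For all $j$ and $t$, the $t$-rotated PGM on $n_j$ copies, applied to $e_j=H^{-1/2}\sum_bh_b^{\otimes n_j}$, guesses $d_j$ except with probability $16(1+4t^2)\eta^2$.
\item If $H=2$, the prior is invariant under the unitary that swaps $h_1$ and $h_2$ and fixes every $d_j$.
\end{enumerate}
\end{proposition}

\subsection{The ingredients}

We state three lemmas now and prove them in Section~\ref{sec:deferred}.

\paragraph{Ingredient 1.} We first need a way to predict the PGM's guess without diagonalizing $S$. Given pure states $\psi_x$ with weights $p_x$, define $A\ket x=\sqrt{p_x}\,\psi_x^{\otimes n}$, so that $S=AA^\dagger$.

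\begin{lemma}\label{lem:criterion}
Let $e$ be a unit vector, let $y$ be a label, let $\sigma>0$, and let $|\omega|=1$. Suppose there are vectors $u$ and $v$ with
\[
Au=\sigma e,\qquad \big\|u-\omega\ket y\big\|\le\eta,\qquad \|v-e\|\le\eta,\qquad \big\|\sigma^{-1}A^\dagger v-\omega\ket y\big\|\le\eta .
\]
Then the $t$-rotated PGM applied to $e$ outputs $y$ except with probability $16(1+4t^2)\eta^2$.
\end{lemma}

After averaging over $t$, the bound is at most $32\eta^2$, which is less than $0.01$ for $\eta=1/60$. The vector $u$ will come from the relation~\eqref{eq:relation}, and $v$ from the polynomial itself.

\paragraph{Ingredient 2.} For one block size, we need a bridge whose relation has small coefficients.

\begin{lemma}\label{lem:flat}
For all $n\ge1$ and $\eta\in(0,1]$, there is a bridge polynomial of degree $n$ with
\[
\sum_{k=1}^n|a_k|^2\Big/\binom nk\le\eta^2,\qquad \Lambda(0)\le\frac{52n}\eta,\qquad|\ell_\infty|\le\frac{4\sqrt n}\eta .
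\]
\end{lemma}

\paragraph{Ingredient 3.} For many sizes, a bridge must also be nearly invisible at smaller sizes $s$. This is what $\Lambda(s)$ measures.

\begin{lemma}\label{lem:taper}
For all $n\ge1$ and $\alpha\in(0,1]$, there is a random bridge polynomial of degree $n$ such that:
\begin{enumerate}
\item[(a)] $\E\Lambda(s)\le40\,\alpha^{-(1-s/n)}(n/s)^2$ for every $1\le s\le n$;
\item[(b)] with probability at least $0.4$, we have $\sum_{k=1}^n|a_k|^2/\binom nk\le10\alpha$ and $\max\{\Lambda(0),|\ell_\infty|\}\le4400(n/\alpha)^4$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:one}}

Take $P$ from Lemma~\ref{lem:flat} with $\eta=1/60$. Give $\ket0$ weight $\eta^2$, give $\ket1$ weight $|\ell_\infty|^2$, and give $\ket{\phi_z}$ weight $\Lambda(0)|\ell_z|/\eta^2$ for each root $z$. The total weight is $\eta^2+|\ell_\infty|^2+\Lambda(0)^2/\eta^2=O(n^2)$, so $\ket0$ has probability $\Omega(1/n^2)$.

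Apply Lemma~\ref{lem:criterion} with $e=\ket0^{\otimes n}$, $\sigma=1$, $\omega=\ell_\infty/|\ell_\infty|$, and $y$ the label of $\ket1$. Relation~\eqref{eq:relation} gives $Au=e$, where $u_y=\omega$ and the other coordinates of $u$ have squared norm $\sum_z\eta^2|\ell_z|/\Lambda(0)=\eta^2$. Take $v=v_P$, so that $\|v-e\|\le\eta$. The vector $A^\dagger v$ equals $0$ on the roots, $\omega$ on $y$, and $\eta$ on the label of $\ket0$. The first claim follows.

For the second, take the product of $m\ge Cn^2$ copies of this prior. With probability at least $0.99$, some qubit $i$ is in the state $\ket0$. On such an input, each run estimates $Z_i$ as $-1$ with probability at least $0.99$. By Markov's inequality, more than half of the runs do so with probability at least $0.98$. The median is then $-1$, while the true value is $1$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

\paragraph{The polynomials.} Put $n_0=0$ and
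\[
\alpha_j=\frac{\eta^2}{20}\sum_{i=0}^{j-1}2^{i-j}\Big(1-\frac{n_i}{n_j}\Big)\in\Big[\frac{\eta^2}{40n},1\Big].
\]
This choice has two useful properties. First, grouping terms by the difference $g$ of the two indices gives
\begin{equation}\label{eq:telescope}
\sum_{i=1}^j10\alpha_in_i=\frac{\eta^2}2\sum_{g=1}^j2^{-g}\sum_{i=g}^j(n_i-n_{i-g})\le\frac{\eta^2}2\sum_{g\ge1}2^{-g}g\,n_j=\eta^2n_j .
\end{equation}
Second, if $i<j$ and $\gamma=1-n_i/n_j$, then $\alpha_j\ge\eta^22^{i-j}\gamma/20$. Since $\gamma^{-\gamma}\le2$, we get $\alpha_j^{-\gamma}\le40\cdot2^{j-i}/\eta^2$.

Apply Lemma~\ref{lem:taper} with degree $n_j$ and parameter $\alpha_j$. By Markov's inequality, with probability at least $0.9$, every $\Lambda(n_i)$ with $1\le i<j$ is at most $10\cdot2^{j-i}$ times the bound in (a). So we can fix a polynomial $P_j=1+\sum_ka_{j,k}z^k$ that satisfies (b) and
\begin{equation}\label{eq:Lambda}
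\Lambda_j(n_i)\le16000\cdot4^{j-i}\,\eta^{-2}\,(n_j/n_i)^2\qquad(1\le i<j).
\end{equation}
Here and below, $\Lambda_j$, $\ell_{j,z}$, and $\ell_{j,\infty}$ are the quantities associated with $P_j$.

\paragraph{The prior.} For each root $z$ of $P_j$ and each $b\le H$, let
\[
\phi_{j,b,z}=\frac{h_b+z\,d_j}{\sqrt{1+|z|^2}},\qquad
\theta_{j,z}=\sum_{i=0}^{j-1}2^{i-j}\,\frac{(1+|z|^2)^{-n_i/2}}{\Lambda_j(n_i)} .
\]
By the definition of $\Lambda_j$, we have $\sum_z|\ell_{j,z}|\theta_{j,z}\le1$. Put $\lambda=10^{-6}\eta^4$ and $\sigma_j=\lambda^j/n_j^2$, and assign the weights
\[
p(\phi_{j,b,z})=\frac{\sigma_j^2\,|\ell_{j,z}|}{\eta^2\,\theta_{j,z}},\qquad
p(d_j)=H\sigma_j^2|\ell_{j,\infty}|^2,\qquad
p(h_b)=\frac{\eta^2\sigma_T^2}2 .
\]
Property 3 is immediate. Keeping only the $i$th term of $\theta_{j,z}$ shows that, for each $b$ and $0\le i<j$,
\begin{equation}\label{eq:cover}
\sum_zp(\phi_{j,b,z})\,(1+|z|^2)^{-n_i}\le\sigma_j^2\,\eta^{-2}\,2^{j-i}\Lambda_j(n_i)^2 .
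\end{equation}
Take $i=0$, and use (b) and $\sum_j2^j\sigma_j^2\le1$. The total weight is then at most $(n/\eta)^{O(1)}$. As $p(h_b)=\eta^2\lambda^{2T}n^{-4}/2$, property 1 follows.

For property 2, fix $j$ and work with $n_j$ copies. We apply Lemma~\ref{lem:criterion} with $e=e_j$, $y=d_j$, $\sigma=\sigma_j$, and $\omega=\ell_{j,\infty}/|\ell_{j,\infty}|$.

\paragraph{The vector $u$.} Summing~\eqref{eq:relation} over the planes spanned by $h_b$ and $d_j$ gives
\[
e_j=\sqrt H\,\ell_{j,\infty}\,d_j^{\otimes n_j}+H^{-1/2}\sum_{b,z}\ell_{j,z}\,\phi_{j,b,z}^{\otimes n_j}.
\]
Thus $Au=\sigma_je_j$ for a vector $u$ whose coordinate at $d_j$ is $\omega$. Its other coordinates have squared norm
\[
\frac1H\sum_{b,z}\frac{\sigma_j^2|\ell_{j,z}|^2}{p(\phi_{j,b,z})}=\eta^2\sum_z|\ell_{j,z}|\theta_{j,z}\le\eta^2 .
\]

\paragraph{The vector $v$.} Write $\psi=\sum_bx_bh_b+\sum_iy_id_i$, and let $v$ correspond to the polynomial
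\[
F(\psi)=H^{-1/2}\Bigg(\sum_bx_b^{n_j}+\sum_{i\le j}\sum_b\sum_{\substack{1\le k\le n_i\\k<n_j}}a_{i,k}\,x_b^{n_j-k}y_i^k+a_{j,n_j}\,y_j^{n_j}\Bigg).
\]
The first sum corresponds to $e_j$. For $k\ge1$ and $i\le j$ we have $\binom{n_i}k/\binom{n_j}k\le n_i/n_j$. So (b) and~\eqref{eq:telescope} give
\[
\|v-e_j\|^2\le\sum_{i\le j}\sum_{k=1}^{n_i}|a_{i,k}|^2\Big/\binom{n_j}k\le\sum_{i\le j}10\alpha_i\frac{n_i}{n_j}\le\eta^2 .
\]
The coordinate of $A^\dagger v$ at a state $\psi$ is $\sqrt{p(\psi)}\,\overline{F(\psi)}$. We go through the states in turn.
\begin{itemize}
\item At $d_j$ the coordinate is $\sigma_j\omega$, and at every other $d_i$ it is $0$.
\item At $\phi_{i,b,z}$ with $i\le j$, the value of $F$ is a multiple of $P_i(z)=0$.
\item The hidden states contribute squared norm $\eta^2\sigma_T^2/2\le\eta^2\sigma_j^2/2$.
\item At $\phi_{i,b,z}$ with $i=j+g>j$, we have $|F|^2=H^{-1}(1+|z|^2)^{-n_j}$. We use~\eqref{eq:cover} and~\eqref{eq:Lambda} with $i$ and $j$ exchanged, together with $\sigma_i=\sigma_j\lambda^g(n_j/n_i)^2$. The ratios $n_i/n_j$ cancel, and these states contribute squared norm at most
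\[
16000^2\,\eta^{-6}\,\sigma_j^2\sum_{g\ge1}(32\lambda^2)^g\le\eta^2\sigma_j^2/2 .
\]
\end{itemize}
Hence $\|\sigma_j^{-1}A^\dagger v-\omega\ket{y}\|\le\eta$, and Lemma~\ref{lem:criterion} gives property 2. \qed

\medskip
Taking $H=1$, $\eta=1/60$, and $O=2h_1h_1^\dagger-I$ proves the lower bound in Theorem~\ref{thm:many}.

\subsection{Deferred proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Write the polar decomposition as $A=\sigma U\Gamma$, where $\Gamma=(A^\dagger A)^{1/2}/\sigma$. The outcome probabilities are the squared moduli of the coordinates of
\[
A^\dagger S^{-1/2+it}e=\sigma^{-1}(A^\dagger A)^{1/2+it}u=\sigma^{2it}\,\Gamma^{1+2it}u .
\]
Put $w=U^\dagger v$. Since $U^\dagger e=\Gamma u$, we have $\|\Gamma u-w\|\le\eta$. Since $\sigma^{-1}A^\dagger v=\Gamma w$, we have $\|\Gamma w-u\|\le2\eta$. Now
\[
(\Gamma-I)u=(\Gamma+I)^{-1}\Gamma\,(\Gamma u-w)+(\Gamma+I)^{-1}(\Gamma w-u),
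\]
and so $\|(\Gamma-I)u\|\le3\eta$. The function $r\mapsto r^{1+2it}$ is $|1+2it|$-Lipschitz on $[0,\infty)$. Therefore
\[
\big\|\Gamma^{1+2it}u-\omega\ket y\big\|\le3\eta|1+2it|+\eta\le4\eta|1+2it| .
\]
Squaring bounds the total probability of the outcomes other than $y$.
\end{proof}

The other two lemmas share a calculation. Fix $w_1,\dots,w_n>0$, and let
\[
P(z)=1+\sum_{k=1}^n\xi_k\sqrt{w_k\tbinom nk}\;z^k ,
\]
where the $\xi_k$ are independent standard complex Gaussians. Almost surely $P$ is a bridge polynomial. For $r=|z|>0$, put $K=K(r)=\sum_{k\ge1}w_k\binom nkr^{2k}$. Let $\mu$ and $V$ be the mean and variance of the distribution $\pi_k=w_k\binom nkr^{2k}/K$ on $\{1,\dots,n\}$.

The density of $P(z)$ at $0$ is $e^{-1/K}/(\pi K)$. The Kac--Rice formula (see~\cite[Chapter~6]{AW09}) states that, for measurable $\Phi\ge0$,
\[
\E\sum_{P(z)=0}\Phi(z,P'(z))=\int_\C\frac{e^{-1/K}}{\pi K}\,\E\big[\Phi(z,P'(z))\,|P'(z)|^2\ \big|\ P(z)=0\big]\,d^2z .
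\]
In our setting it follows by fixing $\xi_2,\dots,\xi_n$, solving $P(z)=0$ for $\xi_1$, and changing variables from $\xi_1$ to $z$.

The centered Gaussian $zP'(z)-\mu(P(z)-1)$ has variance $KV$ and is independent of $P(z)$. So, conditioned on $P(z)=0$, the mean of $|zP'(z)|$ is at most $\mu+\sqrt{KV}$. Take $\Phi=(1+|z|^2)^{(n-s)/2}/|zP'(z)|$ and pass to polar coordinates. This gives
\begin{equation}\label{eq:KR}
\E\Lambda(s)\le\int_0^\infty(1+r^2)^{(n-s)/2}\,\frac{e^{-1/K}}K\,\big(\mu+\sqrt{KV}\big)\,\frac{2\,dr}r .
\end{equation}
Note that $K$ increases from $0$ to $\infty$, with $dK/K=2\mu\,dr/r$.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Take $w_k=w=\eta^2/(3n)$, so that $(1+r^2)^n=1+K/w$. For $s=0$, the term of~\eqref{eq:KR} containing $\mu$ is at most
\[
\int_0^\infty\big(1+\sqrt{K/w}\big)e^{-1/K}K^{-2}\,dK=1+\sqrt{\pi/w}.
\]
The distribution $(\pi_k)$ is a binomial with success probability $r^2/(1+r^2)$, conditioned to be nonzero. Bounding $V$ by the second moment about the unconditioned mean gives $KV\le w(1+r^2)^n\,nr^2/(1+r^2)^2$. So the other term is at most
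\[
\sqrt{wn}\int_0^\infty\Big(1+\frac Kw\Big)\frac{e^{-1/K}}K\,\frac{2\,dr}{1+r^2}\le2\pi\sqrt{n/w}.
\]
Thus $\E\Lambda(0)\le10\sqrt{n/w}=10\sqrt3\,n/\eta$. Also $\E\sum_k|a_k|^2/\binom nk=\eta^2/3$. By Markov's inequality, each of the first two claims fails with probability at most $1/3$. The third holds if $|\xi_n|\ge1/2$, which fails with probability at most $1/4$. So all three hold with positive probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taper}]
Take $w_k=\alpha/k^2$. For $1\le k\le n$, with $\pi_{n+1}=0$,
\[
\tfrac14(n-k)r^2\pi_k\le(k+1)\pi_{k+1}\le(n-k)r^2\pi_k .
\]
Summing the left inequality gives $(n-\mu)r^2\le4\mu$. Multiplying the right one by $k$, summing, and using Jensen's inequality gives $\sum_kk(k-1)\pi_k\le r^2\mu(n-\mu)\le4\mu^2$. Since $\mu\ge1$, we conclude that $V\le4\mu^2$.

Put $\gamma=1-s/n$ and $\tau=s/(2n)\le1/2$. We have $k^{-2}\ge\tau^2e^{-k\tau}\ge\tau^2(1-\tau)^k$. By Bernoulli's inequality,
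\[
K\ge\alpha\tau^2\big((1+(1-\tau)r^2)^n-1\big)\ge\alpha\tau^2\big((1+r^2)^{(1-\tau)n}-1\big).
\]
Let $\kappa=\gamma/(2(1-\tau))=\gamma/(1+\gamma)$, which is at most both $\gamma$ and $(1-\tau)/2$. Then
\[
(1+r^2)^{(n-s)/2}\le\Big(\frac{1+K}{\alpha\tau^2}\Big)^{\kappa}\le\alpha^{-\gamma}\tau^{-1}(1+K)^{(1-\tau)/2}.
\]
Substituting into~\eqref{eq:KR},
\[
\E\Lambda(s)\le\alpha^{-\gamma}\tau^{-1}\int_0^\infty(1+K)^{(1-\tau)/2}\big(1+2\sqrt K\big)e^{-1/K}K^{-2}\,dK .
\]
The range $K\le1$ contributes at most $3\sqrt2/e$ to the integral, and the range $K\ge1$ at most $6\sqrt2/\tau$. The sum is at most $10/\tau$, which proves (a).

For (b), consider the events
\[
\sum_{k\ge1}|a_k|^2\Big/\binom nk\le10\alpha,\qquad\Lambda(1)\le400n^2/\alpha,\qquad|a_n|\ge\sqrt\alpha/(2n).
\]
They fail with probability at most $0.17$, $0.1$, and $0.25$. Suppose all three hold. If $z$ is a root with $|z|^2\ge n$, then Cauchy--Schwarz gives, with $a_0=1$,
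\[
|a_n|\le\sum_{k<n}|a_k||z|^{k-n}\le\sqrt{11}\,\big((1+|z|^{-2})^n-1\big)^{1/2}\le5\sqrt n/|z| .
\]
So every root has $|z|\le10n^{3/2}/\sqrt\alpha$. Hence $\Lambda(0)\le11n^{3/2}\alpha^{-1/2}\Lambda(1)\le4400(n/\alpha)^4$. The bound on $|\ell_\infty|$ follows from the third event.
\end{proof}

\section{Shadow tomography with few block sizes}

\subsection{A hardest prior: proof of Theorem~\ref{thm:threshold}}

We will replace a product prior by the uniform distribution on a type class, and show that this barely changes the PGM on one factor.

For positive operators $(S_x)_{x\in\calL}$ whose sum $S$ has trace $1$, let $J_{xy}=\tr(S_x\calD_S(S_y))$ be the joint law of the label and the guess. We use two properties of the symmetric matrix $J$.

First, applying a channel to every $S_x$ can only decrease $J$ in the positive semidefinite order. This is the statement that our three multipliers define monotone metrics~\cite{Pet96}.

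Second, $J$ is continuous, uniformly in the dimension:
\begin{equation}\label{eq:continuity}
|J_{xy}-J'_{xy}|\le4\Big(\sum_{x'}\|S_{x'}-S'_{x'}\|_1\Big)^{1/2}.
\end{equation}
To see this, let $A$ be the block row $(S_x^{1/2})_x$ and let $D=\left(\begin{smallmatrix}0&A\\A^\dagger&0\end{smallmatrix}\right)$. For fixed $t$, the entry $J_{xy}\le1$ is the squared Frobenius norm of a block of $|D|^{1+2it}$. A Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in Frobenius norm. The Powers--St\o rmer inequality gives $\|D-D'\|_2^2\le2\sum_x\|S_x-S'_x\|_1$. Since $\E|1+2it|\le\sqrt2$, we obtain~\eqref{eq:continuity}.

\paragraph{The family.} Let $p$, on states $(\psi_x)_{x\in\calL}$, be the prior of Proposition~\ref{prop:main} for $\calN$, with $H=1$ and $\eta=1/60$. If $c$ is small and $m$ is large, then $|\calL|\le m^{1/10}$ and $p(h_1)\ge m^{-1/10}$. Round $p$ to a distribution $p'$ whose values are multiples of $1/m$, with $\|p-p'\|_1\le|\calL|/m$.

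The family consists of all states $\psi_{x_1}\otimes\dots\otimes\psi_{x_m}$ in which each label $x$ occurs $mp'_x$ times. The observable $O_i$ is $2h_1h_1^\dagger-I$ on factor $i$. Permuting the factors acts transitively on the family and permutes the observables. Symmetrizing any algorithm therefore makes its success probability on every state equal to its average under the uniform prior. So the uniform prior is a hardest prior.

\paragraph{One factor.} Fix $n_j\in\calN$. Let $X=(X_1,\dots,X_m)$ be uniform on the family, let $Q_i$ hold the $n_j$ copies of factor $i$, and let $Q=Q_1\cdots Q_m$. Write $\mathsf H$ for entropy. By symmetry and strong subadditivity,
\begin{align*}
m\,I(X_1;Q_2\cdots Q_m\mid Q_1)&=\sum_i\big(\mathsf H(X_i|Q_i)-\mathsf H(X_i|Q)\big)\le\sum_i\mathsf H(X_i|Q_i)-\mathsf H(X|Q)\\
&=m\mathsf H(p')-\mathsf H(X)-\Big(\sum_i\mathsf H(Q_i)-\mathsf H(Q)\Big)\le|\calL|\log(m+1).
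\end{align*}
The second line uses the purity of the states, subadditivity, and the standard lower bound on the size of a type class.

Put $\zeta=|\calL|\log(m+1)/m$. The theorem of Fawzi and Renner~\cite{FR15} says that if this conditional mutual information is at most $\zeta$, then some channel from $Q_1$ to $Q$ takes the state of $X_1Q_1$ to within $2\sqrt\zeta$ of the state of $X_1Q$ in trace norm.

Let $J^{\rm one}$, $J^{\rm all}$, and $J^{\rm rec}$ be the matrices for the label $X_1$ when the quantum system is $Q_1$, $Q$, and the output of this channel, respectively. Monotonicity gives $J^{\rm rec}\preceq J^{\rm one}\preceq J^{\rm all}$. By~\eqref{eq:continuity}, the positive semidefinite matrix $J^{\rm all}-J^{\rm one}$ has diagonal entries $O(\zeta^{1/4})$, and so all its entries are $O(\zeta^{1/4})$. By~\eqref{eq:continuity} again, replacing $p'$ by $p$ changes the entries of $J^{\rm one}$ by $O(\zeta^{1/2})$. Both errors are $o(p(h_1))$.

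Since $\calD_S$ is linear, $J^{\rm all}$ is the joint law of $X_1$ and the first coordinate $\widehat X_1$ of the full PGM's guess. Proposition~\ref{prop:main} now gives $\Pr[\widehat X_1=d_j\mid X_1=h_1]\ge0.98$ for large $m$.

\paragraph{Every input.} By symmetry, $\Pr[\widehat X_i=d_j\mid X=x]\ge0.98$ for every input $x$ and every $i$ with $x_i=h_1$. Every input has such an $i$. Whichever sizes in $\calN$ are used, Markov's inequality shows that the median for $O_i$ is $-1$ with probability at least $0.96$, while the true value is $1$. \qed

\medskip
The boosting procedure in~\cite[Appendix~A]{GPSTW26} does not help on this family. It reweights each state according to its largest error probability, and here that quantity is the same for all states.

\subsection{Arbitrary post-processing: proof of Theorem~\ref{thm:tradeoff}, part 1}

Use Proposition~\ref{prop:main} with $H=2$ and $\eta=1/(160N^2)$. We first show that the guess barely distinguishes $h_1$ from $h_2$.

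Fix $n_j$ and $t$, and let
\[
a^\pm=A^\dagger S^{-1/2+it}\big(h_1^{\otimes n_j}\pm h_2^{\otimes n_j}\big)/\sqrt2 .
\]
These are unit vectors, and the two hidden states have outcome amplitudes $(a^+\pm a^-)/\sqrt2$. The swap symmetry forces $a^-$ to vanish at $d_j$. Away from $d_j$, the vector $a^+$ has norm at most $4\eta(1+2|t|)$. So the total variation distance between the two outcome distributions is
\begin{equation}\label{eq:tv}
\sum_y\big|\operatorname{Re}\big(a^+_y\,\overline{a^-_y}\big)\big|\le4\eta(1+2|t|).
\end{equation}

\paragraph{The instance.} There are at most $N^T$ nonempty sets $\calN\subseteq\{1,\dots,N\}$ with at most $T$ elements. For each, the proposition gives a prior in which both hidden states have probability at least $\beta_0=N^{-O(T)}$. Take $M=\lceil(2/\beta_0)\log(10N^T)\rceil$ independent factors of each type $\calN$, and form the product prior. On each factor, ask for the observable $h_1h_1^\dagger-h_2h_2^\dagger$. This gives at most $N^TM\le N^{CT}$ observables, and we pad the list with zeros.

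\paragraph{The analysis.} The algorithm makes at most $N$ runs. Sample their rotation parameters $t_1,\dots,t_N$ in advance. Since $\E|t|\le1/2$, we have $\sum_r(1+2|t_r|)\le20N$ with probability at least $0.9$. Fix such parameters, and fix the algorithm's coins.

For each factor $f$, run $r\le N$, and size $s\le N$, sample an outcome $Y_{f,r,s}$ of that factor's $t_r$-rotated PGM on $s$ copies, independently given the input. Answering an $r$th run of size $s$ with $(Y_{f,r,s})_f$ simulates the algorithm exactly.

Now fix $\calN$, and make the algorithm abort if it requests a size outside $\calN$. Its output is then a function of the tables $Y_f=(Y_{f,r,s})_{r\le N,\,s\in\calN}$. For a factor of type $\calN$, the laws of $Y_f$ under $h_1$ and $h_2$ are within total variation distance $N\cdot4\eta\cdot20N=1/2$, by~\eqref{eq:tv}. No estimate is within $\eps<1$ of both $1$ and $-1$. So every estimate computed from $Y_f$ is wrong with probability at least $\beta_0/2$.

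The pairs consisting of a factor's label and its table are independent across factors. Hence the posterior is a product, and the best probability of being right on all $M$ factors of type $\calN$ is the product of the individual optima. It is at most $(1-\beta_0/2)^M\le N^{-T}/10$.

Every successful execution of the original algorithm is a successful execution for at least one $\calN$. A union bound shows that the success probability is at most $0.1+0.1$. \qed

\subsection{Matching upper bounds}

The upper bounds come from the entropy inequalities of~\cite{GPSTW26}, which we use to count the sizes at which a state is bad. Fix a prior $p$ on possibly mixed states, an observable $O$ of norm at most $1$, and $k=\lceil48/\eps^2\rceil$. In this subsection the PGM is the integral PGM.

\begin{fact}[{\cite[Sections~4.1--4.3]{GPSTW26}, applied to $(I+O)/2$ with accuracy $\eps/2$}]\label{fact}
There are numbers $\Delta_x(s)\ge0$ with the following properties. On input $\rho_x^{\otimes s}$, the PGM's error exceeds $\eps$ with probability at most $1/16+\sqrt{\Delta_x(s)/2}$. For every prior $q$ supported within the support of $p$, there are numbers $D_s\in[0,D(q\|p)]$ such that
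\[
\E_{x\sim q}\Delta_x(s)\le D_{s+k}-D_s+\log\frac{s+k+1}{s+1}\qquad(s\ge1).
\]
\end{fact}

\begin{lemma}\label{lem:count}
The states that are $\eps$-bad for $O$ at $B$ or more sizes in $\{1,\dots,n\}$ have prior probability at most $(n+k+1)e^{-B/(128k)}$.
\end{lemma}

\begin{proof}
Suppose these states have probability $\beta_B>0$, and let $q$ be $p$ conditioned on them. Then $D(q\|p)=\log(1/\beta_B)$. Each bad size has $\Delta_x(s)>1/128$. Summing Fact~\ref{fact} over $s\le n$, and telescoping in each residue class modulo $k$, gives $B/128\le k\log((n+k+1)/\beta_B)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:many}]
We first check that the mean-squared error bound of~\cite{MLW} extends to the integral PGM. Let $f(x)=\tr(O\rho_x)$, let $W=\sum_xp_xf(x)\rho_x^{\otimes n}$, and let $\overline O$ be the average of $O$ over the $n$ copies. The guess has marginal law $p$, so the mean-squared error is $2(\E f^2-\tr(W\calD_S(W)))$. The multiplier of $\calD_S$ is at least $2/(s+s')$. The AM--GM inequality, applied entrywise in an eigenbasis of $S$, then gives
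\[
\tr(W\calD_S(W))\ge2\tr(W\overline O)-\tr(S\overline O^2).
\]
So the mean-squared error is at most $2\E_x\tr\big(\rho_x^{\otimes n}(\overline O-f(x))^2\big)\le2/n$.

By Markov's inequality, $\beta\le16/(n\eps^2)$. By Lemma~\ref{lem:count}, $\beta\le(n+k+1)e^{-T/(128k)}$. The geometric mean of these bounds, with weights $2/3$ and $1/3$, gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}, part 2]
We may assume $T\le\lceil\log m\rceil$, since otherwise we can use fewer sizes. Put $B=\lceil128k\log(10m(n+k+1))\rceil$, where $n=O(m^{2/T}k\log(mk))$ is chosen so that $n\ge4B(10m)^{2/T}$. The algorithm is as follows.
\begin{enumerate}
\item Draw $T$ sizes independently and uniformly from $\{1,\dots,n\}$.
\item At each drawn size, run the median algorithm with $R=\lceil4\log(10mT)\rceil$ repetitions.
\item Output the coordinatewise median of the $T$ results.
\end{enumerate}
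By Lemma~\ref{lem:count}, with probability at least $0.9$ the input has fewer than $B$ bad sizes for every observable. Fix such an input. For each observable, the probability that at least half of the drawn sizes are bad is at most $2^T(B/n)^{T/2}\le1/(10m)$. At a size that is not bad, Hoeffding's inequality shows that the median in step~2 is inaccurate with probability at most $e^{-9R/32}\le1/(10mT)$. So the total failure probability is at most $0.3$. The number of copies is at most $TRn=O(m^{2/T}\log^3(m/\eps)/\eps^2)$.
\end{proof}

\end{document}
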